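# Mean Field Games with Dispersed Information: Sharp Exponents for Price Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traders who forecast a latent price drift ("alpha") from private signals move the price, and then learn from the price they have moved. We ask how accurate that price is. We study a mean-field game (MFG) of heterogeneous traders with linear impact, quadratic costs, Brownian noise in the price and the signals, and terminal inventory valued at the unimpacted price. An equilibrium, possibly using public randomization, exists for every square-integrable alpha. We let the mass $\lambda$ of the crowd grow and bound, in all equilibria, the mean-square gap between the price and the full-information value. The gap vanishes if the noiseless signal of one sub-population determines the latent factor. We find its rate when the factor has linear drift, alpha is linear in the factor, and the signals are noisy observations of the factor. If the factor has an additive Brownian component that moves alpha, the gap has exact order $\lambda^{-1/3}$. If the factor is a finite Markov chain with no absorbing state and distinct expected returns across regimes, the gap is $\lambda^{-2/5}$ up to logarithmic factors.

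## 1. Introduction

Information about future returns is scattered across many traders, and none of them holds much of it. Their orders move the price, so the price becomes a summary of what they know. It also competes with their own research: the better the price, the less weight each trader gives to a private signal, and the less new information reaches the market. This paper determines where that feedback settles.

MFGs are a natural setting for the question. Cardaliaguet and Lehalle [5] model a crowd with permanent impact, and Neuman and Voß [18] treat transient impact with a common signal. Casgrain and Jaimungal [7] let heterogeneous agents filter a general latent alpha from the price, and in [8] they allow differing priors. In these models the crowd's order flow is a known function of public information. Its impact can be subtracted from the price, and trading teaches nobody anything about alpha.

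With private signals, each agent's filtering problem depends on the equilibrium. The classical theory [13, 15, 14] handles this with Gaussian laws and linear strategies, as do the recent dynamic models [1, 2]. Breon-Drish [4] treats a class of static non-Gaussian economies. Cecchin, Fischer, Fontana and Lanaro [9] construct weak market-clearing equilibria under asymmetric information. Ostrovsky [19] proves that strategic trading eventually aggregates information about a fixed separable security.

The closest quantitative antecedent is Vives [21], who identified the feedback described above. For a fixed Gaussian state and myopic agents, he showed that public precision grows like the cube root of the number of rounds. Learning about a moving Gaussian state on networks is studied in [10]. Sonntag [20] derives lower bounds on pricing errors from the requirement that informed trading pay for itself.

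Here we add private signals to the latent alpha game of [7]. We specialize to Brownian price noise and zero initial inventories, and we value terminal inventory at the unimpacted price. Agents are forward-looking, the state moves, and equilibria need not be linear, Markovian or unique. Equilibria exist if public randomization is allowed (Theorem 3.2). Under a condition on what the signals cover, their mean-square pricing error $J$ tends to zero as the crowd's mass $\lambda$ grows (Theorem 4.1).

The main results give the speed. For a factor with linear drift that is observed in noise (Assumption 4.3), **every** equilibrium satisfies
$$
c\,\lambda^{-1/3}\le J\le C\,\lambda^{-1/3}
$$
if alpha has an additive Brownian component (Theorem 4.4), and
$$
c\,\lambda^{-2/5}(\log\lambda)^{-4/5}\le J\le C\,\lambda^{-2/5}(\log\lambda)^{1/5}
$$
if alpha switches between finitely many non-absorbing regimes with distinct expected returns (Theorem 4.5). Hidden regimes are the motivating example of [7]. For them, a crowd that ignores the price cannot beat $\lambda^{-1/3}$ without losing money (Proposition 4.6). The exponent $2/5$ therefore measures what learning from the price contributes. To our knowledge, both laws are new.

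The proofs do not compute the equilibrium. Their main ingredient is a test strategy which bounds $J$ by the inner product of the mispricing with one exogenous process.

Section 2 sets up the game. Section 3 gives existence and the basic estimate. Section 4 contains the results on price discovery, and Section 5 concludes. Proofs are in the appendices.

## 2. Model Setup

### 2.1 The State Processes

Fix $T>0$. The latent factor $\Theta$ is a càdlàg $\mathbb R^d$-valued process with law $\mu$. Alpha is a non-anticipative functional $A_t=A_t(\Theta)$ with $\mathbb E\int_0^TA_t^2dt<\infty$. The unimpacted price is
$$F_t=\int_0^tA_u\,du+\sigma W_t,$$
where $\sigma>0$ and $W$ is a Brownian motion independent of $\Theta$.

A continuum of agents is divided into sub-populations $k=1,\dots,K$, in proportions $p_k>0$. An agent who trades at rate $\nu$ holds $q_t=\int_0^t\nu_u\,du$. With $\bar\nu$ and $\bar q$ denoting population averages, the price is
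$$S_t=F_t+\lambda\bar q_t .$$
Since $\lambda$ multiplies an average, it equals the impact per share times the mass of the crowd. A growing crowd corresponds to $\lambda\to\infty$.

### 2.2 The Information Structure

An agent in sub-population $k$ observes the price and a private signal
$$Y_t=\int_0^tH^k_u(\Theta)\,du+B_t .$$
Here $H^k$ is non-anticipative and $B$ is the agent's own independent $d$-dimensional Brownian motion. We take $A(\theta)$ and $H^k(\theta)$ in $L^2(0,T)$ for every path $\theta$. The information structure of [7] corresponds to $H^k=0$.

Let $\mathcal Y_t$ be the canonical filtration of signal paths $y$, and let $\mathbb W^k_\theta$ be the law of $Y$ given $\Theta=\theta$. Write $L^k_t(\theta,y)$ for its density on $\mathcal Y_t$ with respect to Wiener measure $\mathbb W$. For $\mathcal Y_t$-measurable $u$, the Cameron–Martin formula and Cauchy–Schwarz give
$$
\Big|\int u\,d\mathbb W^k_{\theta'}-\int u\,d\mathbb W^k_\theta\Big|^2\le\Big(e^{\int_0^t|H^k_s(\theta')-H^k_s(\theta)|^2ds}-1\Big)\int u^2\,d\mathbb W^k_\theta . \tag{2.1}
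$$

Strategies both depend on the price and drive it, so we use the reference-measure formulation of filtering. A *public space* is a filtered probability space $(\Omega,\mathcal F,\mathbb Q)$ satisfying the usual conditions and carrying
$$S_t=\int_0^tb^0_u\,du+\sigma W^0_t .$$
Here $W^0$ is a Brownian motion and $b^0$ is predictable with paths in $L^2(0,T)$. A strategy is a process $w_t(\omega,y)$ that is predictable for $\mathcal F_t\otimes\mathcal Y_t$. When it belongs to sub-population $k$, we call this filtration $\mathcal F^k$ and write $\bar w_t(\theta)=\int w_t\,d\mathbb W^k_\theta$.

**Definition 2.1.** A *profile* is a public space together with strategies $\nu^1,\dots,\nu^K$ such that $\nu^k\in L^2(dt\otimes\mathbb W^k_\theta)$ for $\mu\otimes\mathbb Q$-a.e. $(\theta,\omega)$, subject to the following requirements. Set
$$
\bar\nu=\sum_kp_k\bar\nu^k,\qquad b(\theta)=A(\theta)+\lambda\bar\nu(\theta),\qquad \Lambda(\theta)=\mathcal E\Big(\int\frac{b(\theta)-b^0}{\sigma}\,dW^0\Big).
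$$
By (2.1), these are defined for every $\theta$. We require that $\mathbb P=\Lambda_T\cdot(\mu\otimes\mathbb Q)$ be a probability. We also require $\mathbb E\int_0^T(\nu_t^k)^2dt<\infty$ under $\mathbb P^k=\mathbb P(d\theta,d\omega)\,\mathbb W^k_\theta(dy)$.

For $\mu$-a.e. $\theta$, the measure $\mathbb P_\theta=\Lambda_T(\theta)\cdot\mathbb Q$ is then a probability. By Girsanov's theorem, $W=(S-\int b(\Theta)dt)/\sigma$ is a $\mathbb P$-Brownian motion independent of $\Theta$, which recovers Section 2.1. An agent's posterior on $\Theta$ is
$$\pi^k_t(d\theta)\propto\Lambda_t(\theta)\,L^k_t(\theta,Y)\,\mu(d\theta).\tag{2.2}$$

The filtration $\mathcal F$ may contain public randomization, but by (2.2) all public evidence about $\Theta$ comes through the drift of the price. A profile is *price-adapted* if $\mathcal F$ is generated by $S$. Any solution of the price equation whose square-integrable strategies are functions of $(S,Y)$ defines such a profile. Indeed, by (2.1) and [17, Ch. 7], the laws of $S$ given $\Theta=\theta$ are equivalent for a.e. $\theta$, and one of them can serve as $\mathbb Q$.

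We write $\langle X,X'\rangle=\mathbb E\int_0^TX_tX'_t\,dt$ and $\|X\|^2=\langle X,X\rangle$. Expectations are under $\mathbb P^k$ whenever sub-population $k$ is involved. If $X$ does not depend on $y$, then $\langle X,w\rangle=\langle X,\bar w\rangle$.

### 2.3 The Agent's Objective

Let $\mathcal A^k$ be the set of strategies with $\|w\|<\infty$ under $\mathbb P^k$. Fix $a_k>0$ and $\phi_k,\Psi_k\in[0,\infty)$. A single agent does not affect $\mathbb P$, and maximizes
$$
\Pi_k(\nu)=\mathbb E\Big[-\int_0^T(S_t+a_k\nu_t)\nu_t\,dt+q_T(F_T-\Psi_kq_T)-\phi_k\int_0^Tq_t^2\,dt\Big].
$$
In [7] the terminal position is marked at $S_T$. We mark it at $F_T$, as in [18]. This is the price that remains after the crowd unwinds, and it gives the asset a value that the crowd cannot inflate.

### 2.4 Equilibrium and the Pricing Error

**Definition 2.2.** A profile is an *equilibrium* if each $\nu^k$ maximizes $\Pi_k$ over $\mathcal A^k$. It is *viable* if $\Pi_k(\nu^k)\ge0$ for each $k$.

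Every equilibrium is viable. Define the remaining alpha, the full-information value and the mispricing by
$$
\alpha_t=\mathbb E\Big[\int_t^TA_u\,du\,\Big|\,\Theta_s,\ s\le t\Big],\qquad V_t=F_t+\alpha_t,\qquad R_t=V_t-S_t=\alpha_t-\lambda\bar q_t .
$$
The *pricing error* is
$$J=\|R\|^2=\mathbb E\int_0^T(V_t-S_t)^2dt .$$

Positive constants $c,C$ may change from line to line. Except in Appendices A.2 and A.3, they depend neither on $\lambda$ nor on the profile. The same applies to the threshold implicit in "for large $\lambda$".

## 3. Equilibria of the Mean-Field Game

### 3.1 Optimality and Existence

We begin with the convex-analytic optimality condition, following [3, 7]. For strategies $\nu,w$ with inventories $q,r$, put
$$\mathcal C_k(\nu,w)=a_k\langle\nu,w\rangle+\phi_k\langle q,r\rangle+\Psi_k\mathbb E[q_Tr_T].$$

**Lemma 3.1.** *A profile is an equilibrium if and only if, for each $k$,*
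$$\langle R,w\rangle=2\,\mathcal C_k(\nu^k,w)\quad\text{for all }w\in\mathcal A^k.\tag{3.1}$$
*Equivalently, $2a_k\nu^k=m^k-M^k$, where*
$$
m^k_t=\mathbb E[R_t\mid\mathcal F^k_t],\qquad M^k_t=\mathbb E\Big[2\phi_k\int_t^Tq^k_u\,du+2\Psi_kq^k_T\,\Big|\,\mathcal F^k_t\Big].
$$

*Proof.* See Appendix A.1.

These equations are nonlinear, because the measure under which the expectations are taken depends on the unknown strategies.

**Theorem 3.2.** *An equilibrium in the sense of Definition 2.2 exists for every $\lambda>0$.*

*Proof.* See Appendix A.2.

The equilibrium constructed may use public randomization, as do the weak solutions of [6]. For bounded alpha and no inventory penalties, it does not.

**Proposition 3.3.** *If $A$ is bounded and $\phi_k=\Psi_k=0$ for all $k$, the equilibrium is unique in law and can be taken price-adapted.*

*Proof.* See Appendix A.3.

### 3.2 An Estimate for All Equilibria

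Fix $\delta>0$ with $\delta\Psi_k\le a_k$ for all $k$. For $z\in L^2(0,T)$, let $w=\mathcal Tz$ solve the Volterra equation
$$(T+\delta-t)\,w_t+\int_0^tw_u\,du=z_t.\tag{3.2}$$
The operator $\mathcal T$ is deterministic, causal and bounded, with a bounded inverse. It preserves $\mathcal A^k$ and commutes with $w\mapsto\bar w$. Part (ii) below comes from using $\mathcal Tq^k$ as the test strategy in (3.1).

**Proposition 3.4.**

*(i) Every viable profile satisfies $\lambda\sum_k\|\nu^k\|^2\le C(1+\sqrt J)$.*

*(ii) Every equilibrium satisfies*
$$J+\lambda\sum_k\|M^k\|^2\le C\,\langle R,\mathcal T\alpha\rangle.\tag{3.3}$$
*Consequently,*
$$J\le C,\qquad\|\nu^k\|^2+\|m^k\|^2\le C/\lambda,\qquad\|M^k\|^2\le C\sqrt J/\lambda.\tag{3.4}$$

*Proof.* See Appendix A.4.

The bound on $m^k$ says that no single agent perceives much mispricing. By itself this would leave room for a large mispricing that nobody can detect. Inequality (3.3) reduces the matter to one direction, $\mathcal T\alpha$, which does not depend on the equilibrium.

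## 4. The Price Discovery Property

### 4.1 Convergence to the Full-Information Value

**Theorem 4.1.** *In every equilibrium, and for all $g^k\in\mathcal A^k$,*
$$J\le C\Big(\big\|\alpha-\textstyle\sum_k\bar g^k\big\|^2+\lambda^{-1/2}\sum_k\|g^k\|\Big).\tag{4.1}$$
*Suppose that $\alpha=\sum_k\alpha^k$ a.e., where each $\alpha^k$ is square-integrable and predictable for the filtration generated by $\int_0^\cdot H^k_u\,du$. Then $J\to0$ as $\lambda\to\infty$, uniformly over equilibria.*

*Proof.* See Appendix B.1.

The hypothesis holds if the noiseless signal of one sub-population generates the filtration of $\Theta$. It is not enough that the signals identify $\Theta$ jointly.

**Example 4.2.** Let $\Theta=(\zeta_1,\zeta_2)$ be a constant pair of independent fair signs, with $A=\zeta_1\zeta_2$ and $H^k=\zeta_k$ for $k=1,2$. Take an equilibrium of the game with latent factor $A$ and no signals. Its strategies depend on public information only. Each agent's signal is independent of $(A,\mathcal F_T)$, so this remains an equilibrium when the signals are added. Now $\bar q$ is public, and by (2.2) the law of the public posterior on $A$ does not depend on $\lambda$. Hence $J\ge\int_0^T(T-t)^2\,\mathbb E\operatorname{Var}(A\mid\mathcal F_t)\,dt\ge c$.

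### 4.2 Diffusive Alpha

**Assumption 4.3.** The factor satisfies $d\Theta_t=G\Theta_t\,dt+dN_t$, where $G$ is a constant matrix and $\Theta_0\in L^2$. The process $N$ is a martingale in the filtration of $\Theta$, with $\mathbb E|N_t-N_s|^2\le C|t-s|$. Moreover $A=\beta\cdot\Theta$ and $H^k=\rho_k\Theta$, where $\beta\in\mathbb R^d$, $\rho_k\ge0$ and $\rho_1>0$.

Under this assumption $\alpha_t=f(t)\cdot\Theta_t$, where $f(t)=\int_0^{T-t}e^{uG^\top}\beta\,du$. Examples include Ornstein–Uhlenbeck processes driven by square-integrable Lévy martingales, and finite Markov chains whose states are the unit vectors of $\mathbb R^d$.

**Theorem 4.4.** *Under Assumption 4.3, every equilibrium satisfies $J\le C\lambda^{-1/3}$ for large $\lambda$.*

*Suppose also that $N=\gamma Z+N'$, where $Z$ is a scalar Brownian motion independent of $(\Theta_0,N')$, $\gamma\in\mathbb R^d$ and $\beta\cdot\gamma\ne0$. Then, for large $\lambda$, every viable profile satisfies $J\ge c\lambda^{-1/3}$. In particular, every equilibrium has pricing error of exact order $\lambda^{-1/3}$.*

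*Proof.* See Appendix B.2.

Competition thus attains the best order of accuracy available to any crowd that does not lose money.

### 4.3 Regime-Switching Alpha

**Theorem 4.5.** *Let Assumption 4.3 hold, with $\Theta$ a time-homogeneous Markov chain on the unit vectors $e_1,\dots,e_d$. For large $\lambda$, every equilibrium satisfies*
$$J\le C\,\lambda^{-2/5}(\log\lambda)^{1/5}.$$
*Suppose also that $d\ge2$, that no state is absorbing, and that the expected total returns $f_1(0),\dots,f_d(0)$ are distinct. Then, for large $\lambda$, every equilibrium satisfies*
$$J\ge c\,\lambda^{-2/5}(\log\lambda)^{-4/5}.$$

*Proof.* See Appendices C.1 and C.2.

For two regimes, the expected returns are distinct exactly when the two values of alpha differ. The next result shows that the gain over $\lambda^{-1/3}$ comes from watching the price.

**Proposition 4.6.** *Under all the hypotheses of Theorem 4.5, every viable profile whose strategies depend only on private signals satisfies $J\ge c\lambda^{-1/3}$ for large $\lambda$.*

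*Proof.* See Appendix C.3.

### 4.4 Interpretation of the Exponents

The following heuristic is not used in the proofs. Suppose news stays unpriced for a time $h$. Public uncertainty about the value is then of order $h$, and so is the weight that an agent puts on a signal increment. A move of size $x$ in the factor shifts the signals by $xh$ during that time, so it shifts the drift of the price by $\lambda h^2x$. The market notices when
$$(\lambda h^2x)^2\,h\approx1 .$$
A diffusion has $x=\sqrt h$, which gives $h=\lambda^{-1/3}$. A regime switch has $x=1$, which gives $h=\lambda^{-2/5}$.

For comparison, let every agent observe $\Theta$, with $\phi_k=\Psi_k=0$. Then $dR=d\alpha-\lambda\sum_k\frac{p_k}{2a_k}R\,dt$, and $J=O(1/\lambda)$ under Assumption 4.3. The slower rates are the cost of dispersed information.

## 5. Conclusion

We studied a latent alpha game in which traders both create the information in the price and learn from it. Under the assumptions of Section 4, all equilibria approach the full-information value. Their common exponent is $1/3$ for diffusive alpha and $2/5$ for regime-switching alpha, whatever the trading costs, the inventory penalties and the positive share of informed agents.

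Several questions remain open. The bounds of Theorem 4.5 differ by a factor $\log\lambda$. Outside Proposition 3.3, we do not know whether equilibria are unique or whether randomization can be avoided. We have not treated the finite-player game or the marking of inventory at $S_T$.

## Appendix A. Proofs for Section 3 – Equilibria

### A.1 Proof of Lemma 3.1

Let $\mathcal G^k_t=\mathcal F^k_t\vee\sigma(\Theta_s,s\le t)$. The densities $\Lambda_t(\theta)$ and $L^k_t(\theta,y)$ depend on $\theta$ only through its path on $[0,t]$. Hence the law of $\Theta$ given $\mathcal G^k_t$ is $\mu$ conditioned on that path. Also, $W$ is a $\mathcal G^k$-Brownian motion. Therefore $V_t=\mathbb E[F_T\mid\mathcal G_t^k]$, and
$$\Pi_k(w)=\langle F_T-S,w\rangle-\mathcal C_k(w,w)=\langle R,w\rangle-\mathcal C_k(w,w).$$
This functional is strictly concave, and (3.1) says that its derivative vanishes. Fubini's theorem and conditioning on $\mathcal F^k_t$ give the second form. ∎

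### A.2 Proof of Theorem 3.2

We discretize the common information, as in [6]. The additional task is to show that the likelihoods converge, so that the limit reveals nothing beyond (2.2). Put
$$\xi^k_t=\int_t^TA_u\,du-\lambda\bar q_t-2\phi_k\int_t^Tq^k_u\,du-2\Psi_kq^k_T .$$
Then (3.1) reads $\langle2a_k\nu^k-\xi^k,w\rangle=0$.

**Step 1: finite-dimensional problems.** Let $S/\sigma$ be canonical Brownian motion, with $b^0=0$. Sample $S$ and $Y$ at the times $t_i=iT2^{-n}$, and round each coordinate to $2^{-n}\mathbb Z\cap[-n,n]$. Let $\mathcal V_n$ consist of the strategies which on each $(t_i,t_{i+1}]$ equal a function of the rounded data up to $t_i$. We discard null cells. This space is finite-dimensional.

Each $\nu\in\mathcal V_n^K$ is bounded and so defines a profile. By Scheffé's lemma, its measure depends continuously on $\nu$ in total variation. Under that measure, define
$$\Phi(\nu)\cdot w=\sum_kp_k\langle2a_k\nu^k-\xi^k,w^k\rangle,\qquad w\in\mathcal V_n^K.$$
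The map $\Phi$ is continuous, since the only unbounded term involves $A$, whose law is fixed. Moreover,
$$\Phi(\nu)\cdot\nu=2\sum_kp_k\,\mathcal C_k(\nu^k,\nu^k)+\frac\lambda2\mathbb E\bar q_T^2-\langle A,\bar q\rangle .$$
Thus $\Phi(\nu)\cdot\nu\le0$ implies $\sum_k\|\nu^k\|^2\le C$, with $C$ independent of $n$.

The set of such $\nu$ is bounded in $\mathcal V_n^K$. Indeed, if the coefficients before $t_i$ are bounded, then each cell at $t_i$ has probability bounded below, by continuity and equivalence with Wiener measure. This bounds the coefficients on $(t_i,t_{i+1}]$, and we proceed by induction. So $\Phi(\nu)\cdot\nu>0$ on a large sphere. Brouwer's theorem gives a zero $\nu^n$ of $\Phi$, with measure $\mathbb P^n$.

**Step 2: compactness.** On $(t_i,t_{i+1}]$, the value of $2a_k\nu^{n,k}$ is the conditional expectation of the average of $\xi^k$ over that interval. The $H^1(0,T)$ norm of $\xi^k$ has a second moment bounded in $n$. Doob's decomposition therefore writes these values as an $L^2$-bounded martingale plus a process whose increments $D_i$ satisfy $\sum_i\mathbb ED_i^2\le C2^{-n}$. It follows that
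$$\mathbb E\int_0^{T-u}|\nu^{n,k}_{t+u}-\nu^{n,k}_t|^2dt\le Cu .$$
So the fractional Sobolev norm of $\nu^{n,k}$ in $W^{1/4,2}(0,T)$ has a bounded second moment.

Let $X=L^{3/2}(\mathbb W)^K$, and regard $\nu^n$ as a public $X$-valued process. All positive and negative powers of $L^k_T(\theta,\cdot)$ are integrable. By Hölder's inequality,
$$\|u\|_{L^{3/2}(\mathbb W)}\le C(\theta)\|u\|_{L^2(\mathbb W^k_\theta)},\qquad C(\theta)<\infty .$$
Hence $\varrho_n=\|\nu^n\|_{W^{1/4,2}(0,T;X)}$ is tight under $\mathbb P^n$. By Fatou's lemma in $\theta$, there are a path $\theta_0$ and a subsequence along which $\varrho_n$ is also tight under $\mathbb P^n_{\theta_0}$.

Let $(l_j)$ be dense in the unit ball of $X^*$, and let $E$ be the Hilbert completion of $X$ for the norm $(\sum_j2^{-j}l_j(u)^2)^{1/2}$. The embedding $X\subset E$ is compact. Consequently bounded sets of $W^{1/4,2}(0,T;X)$ are relatively compact in $L^2(0,T;E)$ [12, Thm. 2.1].

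Under $\mathbb P^n_{\theta_0}$, the process $W^n=(S-\int b^n(\theta_0)dt)/\sigma$ is a Brownian motion. By Skorokhod's theorem, along a subsequence we can realize
$$(W^n,\nu^n,\varrho_n)\to(W^0,\nu,\varrho)\quad\text{a.s. in }C[0,T]\times L^2(0,T;E)\times\mathbb R$$
on one space $(\Omega,\mathbb Q)$. Since $\varrho_n$ is a.s. bounded, $\nu^n\to\nu$ weakly in $L^2(0,T;X)$, and $l(\nu^n)\to l(\nu)$ strongly in $L^2(0,T)$ for every $l\in X^*$. As $L^k_T(\theta,\cdot)\in L^3(\mathbb W)$, almost surely
$$b^n(\theta)\to b(\theta)\ \text{ in }L^2(0,T)\text{ for every }\theta.\tag{A.1}$$
The prices converge uniformly to $S=\int b^0dt+\sigma W^0$, where $b^0=b(\theta_0)$.

Let $\mathcal F$ be the usual augmentation of the filtration of $S$ and the $E$-valued process $q=\int\nu\,dt$. Independence of future Brownian increments from the past survives the limit, so $W^0$ is an $\mathcal F$-Brownian motion. Each $q_t$ is $\mathcal Y_t$-measurable in $y$. Backward difference quotients of $q$ therefore give a predictable version of $\nu$.

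**Step 3: the likelihoods.** Put $\psi^n(\theta)=(b^n(\theta)-b^n(\theta_0))/\sigma$ and $\Lambda^n=\mathcal E(\int\psi^ndW^n)$. The measure $\Lambda^n_T\cdot(\mu\otimes\mathbb Q)$ is a copy of $\mathbb P^n$.

By (A.1), $\Lambda^n_T(\theta)\to\Lambda_T(\theta)$ in probability for each $\theta$. To see this, replace the integrands by their delayed averages on a fixed grid. The stochastic integrals become convergent finite sums. By Lenglart's inequality, the remainders are uniformly small in probability when the grid is fine.

Under $\mathbb P^n$ we have $\log\Lambda^n_T=\int\psi^ndW+\frac12\int(\psi^n)^2dt$ for a Brownian motion $W$. Also $\int(\psi^n)^2dt\le C(\Theta)(1+\varrho_n^2)$, which is tight. So $\Lambda^n_T$ is tight under $\mathbb P^n$, and this is the same as uniform integrability under $\mu\otimes\mathbb Q$. Thus $\Lambda^n_T\to\Lambda_T$ in $L^1$, and $\mathbb P$ is a probability. Weak lower semicontinuity and Fatou's lemma give $\|\nu^k\|\le C$. The limit is a profile.

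**Step 4: optimality.** Take a dyadic time $s$ and
$$w=\mathbf 1_{(s,T]}\,\varphi(S,q)\,\chi(y),$$
where $\varphi$ and $\chi$ are bounded continuous functions of the values at finitely many dyadic times up to $s$. Substituting the rounded price, $q^n$ and the rounded signal gives $w^n\in\mathcal V_n$ for large $n$. Set
$$Z_n(\theta,\omega)=\int_0^T\!\!\int(2a_k\nu^{n,k}-\xi^{n,k})\,w^n\,d\mathbb W^k_\theta\,dt,$$
and define $Z$ likewise for the limit.

By Step 2, and because the rounded versions of $\chi$ times $L^k_T(\theta,\cdot)$ converge in $L^3(\mathbb W)$, we have $Z_n\to Z$ a.e. Under $\mathbb P^n$, the variable $Z_n$ has mean zero and a bounded second moment. Since $|\Lambda^n_TZ_n|\le x\Lambda^n_T+\Lambda^n_TZ_n^2/x$ for all $x>0$, these products are uniformly integrable. Hence $\mathbb EZ=0$. Such $w$ span a dense subspace of $\mathcal A^k$, so (3.1) holds. ∎

### A.3 Proof of Proposition 3.3

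Here $2a_k\nu^k_t=\mathbb E[\alpha_t-\lambda\bar q_t\mid\mathcal F^k_t]$. With the measure held fixed, this is a linear Volterra equation whose Neumann series converges in both $L^2$ and $L^\infty$. So $\nu$, $b$ and $R$ are bounded. After a Girsanov change of $\mathbb Q$, we may take $b^0=0$.

Given two equilibria, couple their $X$-valued inventory processes conditionally independently given $S$. As in the Yamada–Watanabe construction [16, §5.3.D], $S/\sigma$ is a Brownian motion for the joint filtration. Formula (2.2) still gives each equilibrium's posterior, and $2a_k\nu^k_t=\int R_t\,d\pi^k_t$. The same holds for the second equilibrium, which we mark with primes.

Take expectations under the first equilibrium. Pinsker's inequality and the chain rule for relative entropy give
$$\mathbb E\,|\pi^k_t-\pi'^k_t|_{L^1}^2\le\sigma^{-2}\,\mathbb E\int_0^t(b-b')^2ds .$$
Furthermore,
$$2a_k|\nu^k_t-\nu'^k_t|\le\lambda\int|\bar q_t-\bar q'_t|\,d\pi^k_t+C\,|\pi^k_t-\pi'^k_t|_{L^1}.$$
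So $u(t)=\sum_k\mathbb E|\nu^k_t-\nu'^k_t|^2$ satisfies $u(t)\le C\int_0^tu\,ds$, and $u=0$. This proves uniqueness in law. Applied to two copies of one equilibrium, it shows that the strategy maps are adapted functions of $S$. ∎

### A.4 Proof of Proposition 3.4

(i) By viability and Fubini's theorem,
$$
\sum_kp_k\,\mathcal C_k(\nu^k,\nu^k)\le\langle R,\bar\nu\rangle=\langle A,\bar q\rangle-\frac\lambda2\mathbb E\bar q_T^2\le\frac1\lambda\langle A,\alpha-R\rangle .
$$

(ii) Let $w=\mathcal Tz$ and $r=\int_0^\cdot w\,dt$. Multiplying (3.2) by $w$ gives
$$\int_0^Tz\,\mathcal Tz\,dt=\int_0^T(T+\delta-t)w_t^2\,dt+\tfrac12r_T^2\ge c\int_0^Tz^2dt.\tag{A.2}$$

Now take $z=q^k$. Then $w_0=0$, and differentiating (3.2) gives $\nu^k=(T+\delta-t)w'$. Pathwise,
$$
\int_0^T\nu^kw\,dt=\frac\delta2w_T^2+\frac12\int_0^Tw^2dt,\qquad\int_0^Tq^kr\,dt=\frac\delta2r_T^2+\frac32\int_0^Tr^2dt,
$$
$$q^k_Tr_T=q_T^k(q^k_T-\delta w_T)\ge\tfrac12(q^k_T)^2-\tfrac12\delta^2w_T^2 .$$
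Because $\delta\Psi_k\le a_k$, the terms in $w_T^2$ have a nonnegative weighted sum. Hence
$$2\,\mathcal C_k(\nu^k,\mathcal Tq^k)\ge a_k\|\mathcal Tq^k\|^2+\Psi_k\mathbb E(q^k_T)^2\ge c\|M^k\|^2 .$$
Insert $\mathcal Tq^k$ in (3.1) and sum with weights $p_k$. This gives $\langle R,\mathcal T\bar q\rangle\ge c\sum_k\|M^k\|^2$. Since $\alpha=R+\lambda\bar q$, (A.2) yields
$$\langle R,\mathcal T\alpha\rangle=\langle R,\mathcal TR\rangle+\lambda\langle R,\mathcal T\bar q\rangle\ge cJ+c\lambda\sum_k\|M^k\|^2 ,$$
which is (3.3).

The left side is at most $C\sqrt J$, which bounds $J$ and $M^k$. Part (i) then bounds $\nu^k$. Finally, $m^k=2a_k\nu^k+M^k$ gives $\|m^k\|\le C\|\nu^k\|$. ∎

## Appendix B. Proofs for Section 4 – Convergence and Diffusive Alpha

### B.1 Proof of Theorem 4.1

Let $e=\alpha-\sum_k\bar g^k$. Since $\mathcal Tg^k\in\mathcal A^k$, (3.3) and (3.4) give
$$
cJ\le\langle R,\mathcal Te\rangle+\sum_k\langle m^k,\mathcal Tg^k\rangle\le C\sqrt J\,\|e\|+C\lambda^{-1/2}\sum_k\|g^k\| .
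$$
This implies (4.1).

If $g^k$ depends only on the signal, then $\bar g^k$ and $\|g^k\|$ depend neither on $\lambda$ nor on the equilibrium. It therefore suffices to approximate $\alpha^k$ by such averages. For a deterministic step function $u$ on $[0,s]$, the process $g=\mathbf 1_{(s,T]}\exp(i\int_0^su\cdot dY)$ has average
$$\bar g=\mathbf 1_{(s,T]}\exp\Big(i\int_0^su\cdot H^k\,dt-\frac12\int_0^s|u|^2dt\Big).$$
By uniqueness of Fourier transforms, the real and imaginary parts of these averages span a dense subspace of the square-integrable predictable processes of $\int_0^\cdot H^kdt$. ∎

### B.2 Proof of Theorem 4.4

**Upper bound.** For small $h$, give sub-population 1 the estimator
$$g_t=\mathbf 1_{\{t>h\}}\,f(t)\cdot\frac{Y_t-Y_{t-h}}{\rho_1h}.$$
Since $\mathbb E|\Theta_t-\Theta_s|^2\le C|t-s|$,
$$\|\alpha-\bar g\|^2\le Ch,\qquad\|\bar g\|\le C,\qquad\|g\|^2\le C/h.\tag{B.1}$$
So (4.1) gives $J\le C(h+(\lambda h)^{-1/2})$. Take $h=\lambda^{-1/3}$.

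The lower bounds of Theorems 4.4 and 4.5 use the following form of Le Cam's two-point method.

**Lemma B.1.** *Let $\mathbb P_\theta$ be a probability and let $\theta'$ be any path. If $\Gamma\in\mathcal F_t$ and $\int_0^t|b(\theta')-b(\theta)|^2ds\le\sigma^2$ on $\Gamma$, then*
$$\mathbb E^{\mathbb Q}[\Lambda_t(\theta');\Gamma]\ge e^{-1}\,\mathbb P_\theta(\Gamma)^2 .$$

*Proof.* Put $\psi=(b(\theta')-b(\theta))/\sigma$. Under $\mathbb P_\theta$, the ratio $D=\Lambda_t(\theta')/\Lambda_t(\theta)$ equals $\mathcal E(\int\psi\,dW)_t$. On $\Gamma$ we have $D^{-1}\le e\,\mathcal E(-\int\psi\,dW)_t$. Hence $\mathbb P_\theta(\Gamma)^2\le\mathbb E_\theta[D;\Gamma]\,\mathbb E_\theta[D^{-1};\Gamma]\le e\,\mathbb E_\theta[D;\Gamma]$. ∎

**Lower bound.** We may assume $J\le1$, so that $\sum_k\|\nu^k\|^2\le C/\lambda$ by Proposition 3.4(i). Since $\beta\cdot\gamma\neq0$, there are $\eta>0$ and an interval $I=[t_0,t_1]\subset(0,T)$ on which $|f(t)\cdot\gamma|\ge8\eta$.

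Let $h=\kappa\lambda^{-1/3}$, with a small constant $\kappa$. For $t\in I$, define $\Delta_u=0$ for $u\le t-h$, and
$$\Delta_u=h^{-1/2}\int_{t-h}^{u\wedge t}e^{(u-s)G}\gamma\,ds\quad\text{for }u>t-h .$$
The process $\Theta+\Delta$ results from a Cameron–Martin shift of $Z$ of norm one. The corresponding density has second moment $e$. Hence, for measurable $p$ with values in $[0,1]$,
$$\int p(\theta+\Delta)\,\mu(d\theta)\le\Big(e\int p\,d\mu\Big)^{1/2}.\tag{B.2}$$
For small $h$ we also have $\int_0^t|\Delta_u|^2du\le Ch^2$ and $|f(t)\cdot\Delta_t|\ge4\eta\sqrt h$.

Put
$$U_t^2=\lambda^2\int_{t-h}^t|\bar\nu_u(\Theta+\Delta)-\bar\nu_u(\Theta)|^2du .$$
By (2.1),
$$\int_I\mathbb EU_t^2\,dt\le C\lambda^2h^3\sum_k\|\nu^k\|^2\le C\kappa^3 .$$
Choose $\kappa$ so small that $\mathbb P(U_t\le\min(\sigma/2,2\eta))\ge3/4$ for all $t$ in a subset of $I$ of at least half its length. Fix such a $t$. On that event, for large $\lambda$,
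$$
\int_0^t|b(\Theta+\Delta)-b(\Theta)|^2du\le\sigma^2,\qquad|R_t(\Theta+\Delta)-R_t(\Theta)|\ge(4\eta-U_t)\sqrt h\ge2\eta\sqrt h .
$$

Let $p(\theta)=\mathbb E^{\mathbb Q}[\Lambda_t(\theta);|R_t(\theta)|\ge\eta\sqrt h]$. Its mean is $\bar p=\mathbb P(|R_t|\ge\eta\sqrt h)$. Suppose $\bar p\le1/4$. Then
$$\Gamma=\{U_t\le\min(\sigma/2,2\eta),\ |R_t|<\eta\sqrt h\}$$
has probability at least $1/2$, and $|R_t(\Theta+\Delta)|\ge\eta\sqrt h$ on $\Gamma$. Apply Lemma B.1 to each $\theta$-section of $\Gamma$ and use Jensen's inequality. This gives $\int p(\theta+\Delta)\mu(d\theta)\ge1/(4e)$, so $\bar p\ge1/(16e^3)$ by (B.2).

In either case $\mathbb ER_t^2\ge ch$. Integrating over these $t$ finishes the proof. ∎

## Appendix C. Proofs for Section 4 – Regime-Switching Alpha

Throughout this appendix, $\ell=\log\lambda$ and $\lambda$ is large.

### C.1 Proof of Theorem 4.5: the Upper Bound

Write $b=b(\Theta)$, and let $\hat b$ and $\hat R$ be the projections of $b$ and $R$ on the public filtration $\mathcal F$. We first bound the information that the price can carry, and then show that this limits each agent's private advantage. The entropy argument in the next lemma goes back to [11, 22].

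**Lemma C.1.** *In every equilibrium, $\|b-\hat b\|^2\le C\ell$.*

*Proof.* If $\Theta$ has $n\ge1$ jumps, round each jump time up to a grid of mesh $T/\lceil\lambda n\rceil$. Leave constant paths unchanged. Call the resulting path $\vartheta$. Then $\int_0^T|\Theta-\vartheta|^2dt\le2T/\lambda$. By (2.1) and (3.4),
$$\|b-b(\vartheta)\|^2\le C/\lambda+C\lambda\sum_k\|\nu^k\|^2\le C.\tag{C.1}$$
Given $n$, there are at most $d^{n+1}(\lambda n+1)^n$ values of $\vartheta$, and $n$ is dominated by a Poisson variable. So the Shannon entropy satisfies $\operatorname{Ent}(\vartheta)\le C\ell$.

The innovation $\hat W=(S-\int\hat b\,dt)/\sigma$ is an $\mathcal F$-Brownian motion under $\mathbb P$. For each possible value $z$ of $\vartheta$, let $P_z=\mathbb P(\vartheta=z)$ and
$$D^z=\mathcal E\Big(\int\frac{b(z)-\hat b}\sigma\,d\hat W\Big)_T .$$
Then $\mathbb E[P_\vartheta D^\vartheta]\le\sum_zP_z\,\mathbb ED^z\le1$. By Jensen's inequality, $\mathbb E\log D^\vartheta\le\operatorname{Ent}(\vartheta)$.

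On the other hand, $d\hat W=dW+\sigma^{-1}(b-\hat b)dt$, and $W$ is a Brownian motion for $\mathcal F_t\vee\sigma(\Theta)$. Therefore
$$2\sigma^2\,\mathbb E\log D^\vartheta=\|b-\hat b\|^2-\|b-b(\vartheta)\|^2 .$$
Together with (C.1), this proves the lemma. ∎

Let $d^k=m^k-\hat R$ be the part of an agent's forecast that is due to the private signal. Since $d^k$ is orthogonal to public processes, Lemma 3.1 gives
$$
\langle R-\hat R,\nu^k\rangle=\langle d^k,\nu^k\rangle=\frac{\|d^k\|^2-\langle d^k,M^k\rangle}{2a_k}\ge\frac{\|d^k\|^2-\|M^k\|^2}{4a_k}.
$$
Since $\lambda\bar\nu=b-A$, Lemma C.1 gives
$$\lambda\sum_kp_k\langle R-\hat R,\nu^k\rangle=\langle R-\hat R,\,b-\hat b-A\rangle\le C\sqrt{J\ell}.$$
Combining these with the bound on $M^k$ in (3.4), we obtain
$$\|d^1\|^2\le C\lambda^{-1}\sqrt{J\ell}.\tag{C.2}$$

Take $g$ as in (B.1). By (3.3),
$$cJ\le\langle R,\mathcal T(\alpha-\bar g)\rangle+\langle d^1,\mathcal Tg\rangle+\langle\hat R,\mathcal T\bar g\rangle .$$
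Now use (B.1), (C.2) and $\|\hat R\|\le\|m^1\|\le C\lambda^{-1/2}$. This gives
$$J\le C\big(\sqrt{Jh}+\lambda^{-1/2}(J\ell)^{1/4}h^{-1/2}+\lambda^{-1/2}\big).$$
With $h=(\ell/\lambda^2)^{1/5}$, we get $J\le C(J^{1/2}h^{1/2}+J^{1/4}h^{3/4}+h)$. Hence $J\le Ch$. ∎

### C.2 Proof of Theorem 4.5: the Lower Bound

Let $h=\kappa\lambda^{-2/5}\ell^{-4/5}$, where $\kappa\in(0,1)$ is a small constant. If $J>h$ there is nothing to prove, so assume $J\le h$. We show that such an accurate price makes agents so confident of the regime that they are slow to trade on a switch.

Choose $\eta>0$ and $t_1\in(0,T/2)$ with $|f_i(t)-f_j(t)|\ge7\eta$ for $i\ne j$ and $t\le2t_1$.

**Step 1: the price reveals the regime.** We construct $\mathcal F_t$-measurable states $\hat\Theta_t$ with
$$\int_0^{t_1}\mathbb P(\hat\Theta_t\ne\Theta_t)\,dt\le Ch\ell.\tag{C.3}$$

Let $\varepsilon=c_0/\ell$. Given $t\in(0,t_1]$, take $s_0=0$ and $s_i=t-(n-i)\varepsilon$ for $1\le i\le n$, with $n$ chosen so that $0<s_1\le\varepsilon$. Put $x_0=0$. Recursively, let $x_i$ be the point of $\{f_1(s_i),\dots,f_d(s_i)\}$ nearest to $x_{i-1}+S_{s_i}-S_{s_{i-1}}$. Let $\hat\Theta_t$ be the state corresponding to $x_n$.

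Recall that $S=F+\alpha-R$ and $S_0=F_0=0$. Suppose $|R_{s_i}|\le\eta$ and $|F_{s_i}-F_{s_{i-1}}|\le\eta$ for $1\le i\le n$. By induction, each number being rounded is within $3\eta$ of $\alpha_{s_i}$, so $x_i=\alpha_{s_i}$. Hence
$$\mathbb P(\hat\Theta_t\ne\Theta_t)\le\eta^{-2}\sum_{i=1}^n\mathbb ER_{s_i}^2+C\varepsilon^{-1}e^{-c/\varepsilon}.$$
The first term integrates in $t$ to at most $CJ/\varepsilon$. The second is at most $1/\lambda$ if $c_0$ is small. This proves (C.3).

**Step 2: inserting a switch.** For each state, fix a successor to which it jumps at a positive rate. Let $\theta^\tau$ be the path that equals $\theta$ before $\tau$ and stays at the successor of $\theta_{\tau-}$ from $\tau$ on. For every nonnegative non-anticipative functional $r$,
$$
\mathbb E\int_0^Tr(t,\Theta)\,dt\ge c\int_0^{t_1}\!\!\int_\tau^{\tau+h}\mathbb E\,r(t,\Theta^\tau)\,dt\,d\tau.\tag{C.4}
$$
Indeed, the intervals $[\tau,\tau+h]$ that begin with a jump and contain no other jump are disjoint. Jumps to the successor have intensity bounded below, and each is followed by no further jump for time $h$ with probability at least $e^{-Ch}$. The compensation formula and the Markov property give (C.4).

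**Step 3: the crowd barely reacts.** Let $\Omega_\tau$ be the event that $\Theta$ has no jump in $[\tau,\tau+h]$, and put
$$U_\tau=\mathbf 1_{\Omega_\tau}\,\lambda\Big(\int_\tau^{\tau+h}|\bar\nu_t(\Theta^\tau)-\bar\nu_t(\Theta)|^2dt\Big)^{1/2}.$$
We claim that
$$\int_0^{t_1}\mathbb EU_\tau\,d\tau\le C\kappa^{5/4}.\tag{C.5}$$
We use $2a_k\nu^k=m^k-M^k$ and treat the two terms separately.

On $\Omega_\tau$ we have $\int_0^{\tau+h}|\Theta^\tau-\Theta|^2dt=2h$. By (2.1), Cauchy–Schwarz and (3.4), the contribution of $M^k$ to (C.5) is at most
$$C\lambda h\|M^k\|\le C(\lambda h^{5/2})^{1/2}\le C\kappa^{5/4}.$$

For $m^k$, use the version $m^k_t=\int R_t\,d\pi^k_t$ given by (2.2). Let $t\in[\tau,\tau+h]$. On $\Omega_\tau$, replacing $\Theta$ by $\Theta^\tau$ amounts to shifting the signal from $y$ to
$$y'=y+\rho_kv\,(\cdot-\tau)^+,$$
where $v$ is a difference of two unit vectors. This shift preserves null sets. Up to normalization, it multiplies the posterior by $e^\zeta$, where
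$$\zeta(\theta)=\rho_k^2\int_\tau^tv\cdot(\theta_s-\hat\Theta_\tau)\,ds .$$
Subtracting $\hat\Theta_\tau$ here changes only the normalization. We have $|\zeta|\le Ch\,\mathbf 1_{E_\tau}$, where
$$E_\tau=\{\theta_s\ne\hat\Theta_\tau\text{ for some }s\in[\tau,\tau+h]\}.$$
The variables $R_t$ and $V_t-S_\tau$ differ by a public quantity. Therefore
$$
|m^k_t(y')-m^k_t(y)|=\frac{|\operatorname{Cov}_{\pi^k_t}(V_t-S_\tau,\,e^\zeta)|}{\int e^\zeta d\pi^k_t}\le Ch\Big(\int(V_t-S_\tau)^2d\pi^k_t\Big)^{1/2}\pi^k_t(E_\tau)^{1/2}.\tag{C.6}
$$

Introduce the martingale
$$\Xi_t=\mathbb E\big[(V_{\tau+h}-S_\tau)^2+\mathbf 1_{E_\tau}\mid\mathcal F^k_t\big],$$
and let $\Xi^*$ be its supremum over $[\tau,\tau+h]$. Since $V$ is a $\mathcal G^k$-martingale, the integral on the right of (C.6) is at most $\Xi_t$. Also $\pi^k_t(E_\tau)\le\min(1,\Xi_t)$. So (C.6) is bounded by $Ch\min(\Xi^*,\sqrt{\Xi^*})$. Moreover,
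$$\mathbb E\,\Xi_t\le\epsilon(\tau):=\mathbb ER_\tau^2+\mathbb P(\hat\Theta_\tau\ne\Theta_\tau)+Ch .$$
Doob's inequality gives $\mathbb P(\Xi^*>x)\le\epsilon(\tau)/x$. Since $\epsilon(\tau)\ge1/\lambda$ for large $\lambda$,
$$
\mathbb E\min(\Xi^*,\sqrt{\Xi^*})\le\frac1\lambda+\int_{1/\lambda}^1\frac{\epsilon(\tau)}x\,dx+\int_1^\infty\frac{\epsilon(\tau)}{x^2}\,dx\le3\ell\,\epsilon(\tau).
$$
By (C.3), $\int_0^{t_1}\epsilon(\tau)\,d\tau\le Ch\ell$. Averaging (C.6) over the signal, the contribution of $m^k$ to (C.5) is thus at most
$$C\lambda\sqrt h\cdot h\cdot\ell\cdot h\ell=C\kappa^{5/2}.$$
This proves (C.5).

**Step 4: the switch stays unpriced.** Independently of everything else, draw $\tau$ uniformly from $(0,t_1)$ and then $t$ uniformly from $(\tau,\tau+h)$. Consider
$$\Gamma=\Omega_\tau\cap\{|R_t|\le\eta\}\cap\Big\{\lambda^2\int_\tau^t|\bar\nu_s(\Theta^\tau)-\bar\nu_s(\Theta)|^2ds\le\sigma^2/4\Big\}.$$
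Its complement has probability at most $Ch+CJ+C\kappa^{5/4}$. Fix $\kappa$ so that this is at most $1/2$ for large $\lambda$. On $\Gamma$, for large $\lambda$,
$$
\int_0^t|b(\Theta^\tau)-b(\Theta)|^2ds\le\sigma^2,\qquad|R_t(\Theta^\tau)|\ge7\eta-\eta-\sigma\sqrt h/2\ge\eta .
$$

Let $r(t,\theta)=\mathbb E^{\mathbb Q}[\Lambda_t(\theta)R_t(\theta)^2]$, so that the left side of (C.4) equals $J$. For fixed $(\tau,t,\theta)$, the section of $\Gamma$ lies in $\mathcal F_t$. By Lemma B.1 and Jensen's inequality, the mean of $r(t,\Theta^\tau)$ is at least $\eta^2/(4e)$. Now (C.4) gives $J\ge ch$. ∎

### C.3 Proof of Proposition 4.6

Keep the notation of Appendix C.2, but take $h=\kappa\lambda^{-1/3}$. We may again assume $J\le h$. By (2.1) and Proposition 3.4(i),
$$\int_0^{t_1}\mathbb E[hU_\tau^2]\,d\tau\le C\lambda^2h^3\sum_k\|\nu^k\|^2\le C\kappa^3 .$$
Draw $(\tau,t)$ as in Step 4. For small $\kappa$ and large $\lambda$, the event
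$$\Omega_\tau\cap\{|R_t|\le\eta\}\cap\{\sqrt h\,U_\tau\le\eta\}$$
has probability at least $1/2$. On it, $|R_t(\Theta^\tau)|\ge5\eta$.

The strategies ignore public information, so $R_t$ is a function of the latent path alone. Applying (C.4) to $r(t,\theta)=R_t(\theta)^2$ gives $J\ge ch$. ∎
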